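# Optimal Communication for Distributed Frank-Wolfe over Nuclear-norm Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $W$ workers holds a smooth convex function of a $D\times D$ matrix, and a master must minimize their average over the nuclear-norm ball. Low-rank Frank-Wolfe updates make this cheap when every worker sees all the data. We determine the cost when the data are partitioned. Suppose the functions are $L$-smooth and each local gradient is within $\zeta$ of the global one in spectral norm. In high dimension, accuracy $\epsilon$ takes

$$\tilde\Theta\Big(D\,(1+L/\epsilon)\,\min\big\{W^{3/4}(1+\zeta/\epsilon)^{1/2},\ (1+\zeta/\epsilon)^2\big\}\Big)$$

bits in total. The lower bound holds for every randomized interactive protocol, with arbitrary messages and unlimited local computation. A new Frank-Wolfe method attains it.

## 1 Introduction

We study the problem

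$$\min_{\|X\|_*\le\theta}\ F(X)=\frac1W\sum_{w=1}^W f_w(X),\tag{1}$$

where $X\in\mathbb R^{D\times D}$, $\|X\|_*$ is the sum of its singular values, and only worker $w$ knows the smooth convex function $f_w$. Matrix sensing, matrix completion and multi-task learning on sharded data all have this form. We rescale so that $\theta=1$.

A gradient has $D^2$ entries, whereas a Frank-Wolfe (FW) update is a pair of vectors. Zhuo et al. [2019] exploit this in their asynchronous method SFW-asyn. With bounded delays, it reaches accuracy $\epsilon$ using $O(D/\epsilon)$ numbers per channel. However, each of their workers can sample from the entire dataset.

When the data are partitioned, no worker can compute an update alone. Zheng et al. [2018] find each update by a distributed power method, for a total of $\tilde O(WD/\epsilon^2)$ numbers. Substituting the Lanczos method gives $\tilde O(WD/\epsilon^{3/2})$. This leaves two questions.

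*(1) Is the cost $D/\epsilon$ attainable on partitioned data by any protocol at all?*

*(2) If not, how must the cost grow with the accuracy, the number of workers, and the disagreement between them?*

We answer the first question negatively. We settle the second in high dimension, up to logarithmic factors.

### Our contributions.

Let $\kappa_L=1+L/\epsilon$ and $\kappa_\zeta=1+\zeta/\epsilon$. For $D\ge\kappa_L\kappa_\zeta^{3/2}$ and every $W\ge2$, we show that the communication complexity of (1) is $\tilde\Theta(\Psi)$, where

$$\Psi=D\,\kappa_L\,\min\big\{W^{3/4}\kappa_\zeta^{1/2},\ \kappa_\zeta^2\big\}.\tag{2}$$

The factor $D\kappa_L$ is the cost of describing a solution, and the remaining factor is the price of partitioning the data. For constant $L$ and $\zeta$, the bound reads $\min\{W^{3/4}D\epsilon^{-3/2},\,D\epsilon^{-3}\}$.

The lower bound makes no span or oracle assumption, and it covers asynchronous protocols. Its main tool is an information inequality for many parties (Theorem 3).

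The upper bound comes from a method we call **FW-part**. It improves on distributed Lanczos by a factor $W^{1/4}$, and its cost stops growing once $W$ exceeds about $\kappa_\zeta^2$.

### Related work.

**Distributed Frank-Wolfe Algorithms.** Zhuo et al. [2019] and Zheng et al. [2018] are the closest works. Bellet et al. [2015] treat $\ell_1$ and simplex constraints and give a matching lower bound for deterministic algorithms. Acharya et al. [2019] learn linear models over the nuclear-norm ball from i.i.d. data with communication nearly linear in $D$.

**Lower Bounds.** Tsitsiklis and Luo [1987] and Korhonen and Alistarh [2021] prove bit lower bounds based on the number of distinct solutions. Ghadiri et al. [2024] study regression and linear programming. Lower bounds that reflect the iteration count of Krylov methods are known for restricted algorithms [Arjevani and Shamir, 2015] and for matrix-vector queries [Simchowitz et al., 2018; Braverman et al., 2020]. These do not apply to arbitrary messages. Like Braverman et al., we pass from linear systems to eigenvalues by shift-and-invert.

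Theorem 3 builds on the two-party inequality of Hadar et al. [2019] and borrows their use of shared randomness to shift a correlation. Its martingale resembles one used by Girish et al. [2023]. Woodruff and Zhang [2012] prove a related many-party bound for a single frequency moment, with a different hard distribution.

**Algorithmic Ingredients.** Our randomized linear step is a three-column version of the sketch of Carmon et al. [2019], which Wang [2021] applies to nuclear-norm problems. Gradient averaging in FW appears in Lan [2013]. The exponent $3/4$ appears in the running time of the eigenvector algorithm of Garber et al. [2016], whose shift-and-invert and variance-reduction scheme we adapt. Preconditioning by one worker's matrix follows Garber et al. [2017].

## 2 Preliminary

### 2.1 Frank-Wolfe method

FW repeats the two steps

$$U_k\in\arg\min_{\|U\|_*\le1}\langle\nabla F(X_{k-1}),U\rangle,\qquad X_k=(1-\eta_k)X_{k-1}+\eta_kU_k.$$

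The first is the *linear step*. It is solved by the leading singular pair of $-\nabla F(X_{k-1})$.

### 2.2 Computational Model

The master holds no data and has a private channel to each worker. All nodes share random coins. At each step the master uses the transcript and the coins to choose a channel and a direction, and one bit is sent. That bit may be any measurable function of what its sender knows. Finally the master outputs $\hat X$ with $\|\hat X\|_*\le1$.

The cost is the worst-case total number of bits. An asynchronous protocol fits this model once a schedule is fixed.

**Assumption 1.** Each $f_w$ is convex and $L$-smooth in Frobenius norm on $\mathbb R^{D\times D}$, and $\|\nabla f_w(X)\|\le G$ whenever $\|X\|_*\le1$.

**Assumption 2.** For all $w$ and $X$, $\|\nabla f_w(X)-\nabla F(X)\|\le\zeta$.

Throughout, $W\ge2$, $D\ge6$, $0\le L\le G$, $0\le\zeta\le2G$ and $0<\epsilon\le G/10$.

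**Definition 1.** $\mathcal C$ is the least cost of a protocol that achieves $F(\hat X)-F^*\le\epsilon$ with probability at least $2/3$ on every input satisfying Assumptions 1 and 2.

### 2.3 Notation

We write $\|\cdot\|$ for the spectral norm and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The point $X^*$ is a minimizer of (1), with value $F^*$. The letters $c,C$ denote positive absolute constants that may change between uses. Tildes hide factors polynomial in $\log(DWG/\epsilon)$.

The symmetric dilation of $Y$ is $\hat Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. By padding, our upper bound holds for $D_1\times D_2$ matrices with $D=\max(D_1,D_2)$, and our lower bound holds with $D=\min(D_1,D_2)$.

## 3 Methodology

Distributed FW with Lanczos contacts every worker for every matrix-vector product. FW-part recruits only as many workers as the accuracy requires, and it mostly uses products with one worker's matrix at a time.

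An exact linear step could overfit the recruited workers, so we use a stable randomized substitute. For a standard Gaussian matrix $\Omega\in\mathbb R^{2D\times3}$, define the *soft linear step* $U(Y)$ by

$$\begin{pmatrix}V_1\\V_2\end{pmatrix}=\frac{e^{\hat Y/2}\Omega}{\|e^{\hat Y/2}\Omega\|_F},\qquad U(Y)=2V_1V_2^T.\tag{3}$$

It satisfies $\|U(Y)\|_*\le1$ and is described by $6D$ numbers.

> **Algorithm 1: FW-part**
>
> **Input:** rounds $T$, cohort size $m$, inner steps $b$, rate $\eta$. Set $X_0=\Gamma_0=0$.
>
> For $t=1,\dots,T$:
>
> 1. Recruit $m$ workers independently and uniformly. Let $f^t$ be the average of their functions. Send them the factors of all earlier updates.
> 2. Set $Z_0=0$. For $j=1,\dots,b$:
>    - Let $g_j=\nabla f^t\big(((t-1)X_{t-1}+Z_{j-1})/t\big)$ and $\bar g_j=\frac1j\sum_{i\le j}g_i$.
>    - Draw $U_j=U(-\eta(\Gamma_{t-1}+\bar g_j))$ by Algorithm 2. Send its factors to the master and the cohort.
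>    - Set $Z_j=(1-1/j)Z_{j-1}+U_j/j$.
> 3. Set $X_t=((t-1)X_{t-1}+Z_b)/t$ and $\Gamma_t=\Gamma_{t-1}+\bar g_b$.
>
> **Output** $X_T$. In the *full participation* variant, $T=1$ and the cohort consists of all $m=W$ workers.

The matrices $g_j$ and $\Gamma_t$ are never transmitted. Worker 1 acts as a leader and evaluates its own gradient at every query point. Put $N=Tm$, $\tau=1/(\eta T)$ and $\xi=2\zeta+\tau$. The dilation of $-\eta(\Gamma_{t-1}+\bar g_j)$ then equals $A/\tau$, where

$$A=A_0+\frac1N\sum_{i=1}^NE_i,\qquad\|E_i\|\le\xi.\tag{4}$$

The leader knows $A_0$. The matrix $E_i$ is the dilated difference between the averaged gradients of the leader and of recruit $i$, taken at the same points. It is zero for future recruits. The leader can multiply a vector by $E_i$ through one exchange with recruit $i$.

> **Algorithm 2: Soft linear step, run by the leader**
>
> 1. Set $s=\lambda_{\max}(A_0)+2\xi$.
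> 2. Estimate $s-\lambda_{\max}(A)$ within $10\%$ by the power method on $(sI-A)^{-1}$. If the estimate exceeds $\tau$, subtract half of it from $s$ and repeat.
> 3. Draw $\Omega$, evaluate $e^{(A-sI)/(2\tau)}\Omega$ by rational approximation, and normalize as in (3).

**Communication Cost of FW-part.** Algorithm 2 solves polylogarithmically many shifted linear systems. When the shift exceeds $\lambda_{\max}(A)$ by $\xi/\sqrt N$, variance reduction solves such a system with $\tilde O(N)$ exchanges. Chebyshev acceleration handles a gap of order $\tau$ with $\tilde O\big(1+(\xi/(\tau\sqrt N))^{1/2}\big)$ of these solves. One update therefore takes $\tilde O(N+N^{3/4}\sqrt{\xi/\tau})$ vector exchanges.

## 4 Theoretical Analysis

We state the two bounds here and prove them in the appendices.

**Theorem 1 (Communication cost of FW-part).** *With suitable parameters, FW-part uses $\tilde O(\Psi)$ bits and satisfies $\mathbb E[F(X_T)]-F^*\le\epsilon/3$.*

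**Theorem 2 (Lower bound for all protocols).** *If $D\ge\kappa_L\kappa_\zeta^{3/2}$, then $\mathcal C=\tilde\Omega(\Psi)$. This holds even when the $f_w$ are quadratics that differ only in their linear terms.*

### 4.1 Unrestricted Protocols

The lower bound rests on a statistical problem whose cost is proportional to the number of parties.

**Theorem 3 (Testing correlations among many parties).** *Let $V\ge2$, $0<\rho\le1/2$ and $\delta_0=\rho/(V-1)$. For $\delta\in[0,\delta_0]^J$, let party $v\in\{1,\dots,V\}$ hold*

$$x_{v,j}=\sqrt{1-\delta_j}\,z_{v,j}+\sqrt{\delta_j}\,s_j,\qquad j=1,\dots,J,$$

*where the $z_{v,j}$ and $s_j$ are independent standard Gaussian vectors of any common finite dimension. Suppose a protocol of cost $C'$ outputs bits $o_1,\dots,o_J$ such that, for every $\delta$ and $j$,*

$$\Pr[o_j=1]\le\tfrac13\ \text{ if }\delta_j=0,\qquad\Pr[o_j=1]\ge\tfrac23\ \text{ if }\delta_j=\delta_0.$$

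*Then $C'+V\ge JV/(576\rho^2)$.*

To use this theorem, we arrange each party's vector as an $n\times n$ Gaussian Hermitian matrix. The correlation $\delta_0$ multiplies the variance of the sum of these matrices by $1+\rho$. The $k$-th largest eigenvalue of the normalized sum fluctuates by only about $n^{-2/3}k^{-1/3}$. Computing it accurately therefore solves the test for $\rho$ of that size, which costs about $Vn^{4/3}k^{2/3}$ bits.

Polylogarithmically many calls to a protocol for (1) suffice to compute this eigenvalue when $k\approx\kappa_L$ and $(k/n)^{2/3}\approx\sqrt V/\kappa_\zeta$. Placing about $D/n$ such blocks on the diagonal gives the bound $D\kappa_LV^{3/4}\kappa_\zeta^{1/2}$.

**Corollary 1 (Communication complexity over the nuclear-norm ball).** *If $D\ge\kappa_L\kappa_\zeta^{3/2}$, then $\mathcal C=\tilde\Theta(\Psi)$.*

This follows from Theorems 1 and 2 and Markov's inequality.

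| Method | Total communication |
|---|---|
| FW with full gradients | $WD^2\epsilon^{-1}$ |
| FW with the power method [Zheng et al., 2018] | $WD\epsilon^{-2}$ |
| FW with Lanczos | $WD\epsilon^{-3/2}$ |
| **FW-part** | $\min\{W^{3/4}D\epsilon^{-3/2},\ D\epsilon^{-3}\}$ |
| **Lower bound**, for $D\ge C\epsilon^{-5/2}$ | $\min\{W^{3/4}D\epsilon^{-3/2},\ D\epsilon^{-3}\}$ |

*Table 1: Partitioned data with $L=G=\zeta=1$, omitting logarithms.*

Two special cases help in reading (2). At $\zeta=0$ the data are effectively replicated, and $\Psi=D\kappa_L$ matches the per-channel traffic of SFW-asyn at bounded delay. At $L=0$, problem (1) asks for the leading singular pair of an average of $W$ matrices, so the exponent $3/4$ is optimal for that problem too.

## 5 Conclusion

We have determined the communication needed for smooth convex optimization over a high-dimensional nuclear-norm ball, for any number of workers and any level of heterogeneity, up to logarithmic factors. A Frank-Wolfe method is optimal among all protocols.

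Tightness is proved only for $D\ge\kappa_L\kappa_\zeta^{3/2}$, and we have not optimized the logarithms or run experiments. FW-part also synchronizes its recruits periodically. Whether a lock-free method attains (2) remains open.

## A Analysis of FW-part

Normalize $G=1$ and put $\Lambda=\ln(6D)$.

### A.1 The soft linear step

The argument for the next lemma adapts Carmon et al. [2019].

**Lemma 1.** *The function $\Phi(Y)=\mathbb E\ln\operatorname{tr}(\Omega^Te^{\hat Y}\Omega)$ is convex, and*

$$\nabla\Phi(Y)=\mathbb E\,U(Y),\quad\Phi(Y)\ge\|Y\|,\quad\Phi(0)\le\Lambda,\quad\|\nabla\Phi(Y)-\nabla\Phi(Y')\|_*\le2\|Y-Y'\|.$$

*Proof.* By rotation invariance, $\Phi=\mathbb E\ln\sum_ie^{\lambda_i}q_i$, where the $\lambda_i$ are the eigenvalues of $\hat Y$ and the $q_i$ are independent $\chi^2_3$ variables. This is a differentiable, symmetric, convex function of the eigenvalues. It is therefore convex in $\hat Y$, and its gradient is diagonal in an eigenbasis, with the partial derivatives as entries [Lewis, 1996].

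Let $V$ be the normalized matrix in (3). In that basis $\mathbb E\,VV^T$ has the same diagonal, and its other entries vanish by sign symmetry. The adjoint of the isometry $Y\mapsto\hat Y$ sends $VV^T$ to $U(Y)$, which gives the gradient formula. The next two claims follow from $\mathbb E\ln q_i>0$ and from Jensen's inequality.

For the last claim, put $E=e^{\hat Y/2}$ and differentiate in a direction $\dot Y$. We have $\dot E=\frac12\int_0^1E^u\hat{\dot Y}E^{1-u}\,du$, so Hölder's inequality for Schatten norms gives $\|\dot E\|_F\le\frac12\|\dot Y\|\|E\|_F$. Also,

$$\|\dot U\|_*\le2\|\dot V\|_F\le2\|\dot E\Omega\|_F/\|E\Omega\|_F.$$

Since $\mathbb E\,q_i^{-1}=1$, convexity gives $\mathbb E\|E\Omega\|_F^{-2}\le\|E\|_F^{-2}$. Cauchy-Schwarz now yields $\mathbb E\|\dot U\|_*\le\sqrt3\|\dot Y\|$. ∎

Consequently the convex conjugate $\psi$ of $\Phi$ is $\frac12$-strongly convex in nuclear norm. It is at least $-\Lambda$ everywhere and at most $0$ on the ball. The minimizer of $\langle\Gamma,Z\rangle+\psi(Z)/\eta$ is $\nabla\Phi(-\eta\Gamma)$.

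### A.2 Convergence of FW-part

**Lemma 2.** *Suppose each $U_j$ lies in the ball, and its conditional mean given the past is within $\delta$ in nuclear norm of $P_j=\nabla\Phi(-\eta(\Gamma_{t-1}+\bar g_j))$. If $m=1$ or $b=1$, then*

$$\mathbb EF(X_T)-F^*\le\frac\Lambda{\eta T}+\frac{C\eta\zeta^2\Lambda}m+\frac{4L(1+\ln T)(1+\ln b)}{Tb}+3\delta.\tag{5}$$

*Under full participation, (5) holds for every $b$, without the second term.*

*Proof.* Fix a round $t$. Let $\varphi(Z)=tf^t\big(((t-1)X_{t-1}+Z)/t\big)$, which is convex and $(L/t)$-smooth. Let $l_j$ be its linearization at $Z_{j-1}$, with slope $g_j$. The ball has Frobenius diameter $2$, so

$$j\varphi(Z_j)\le(j-1)\varphi(Z_{j-1})+l_j(U_j)+\frac{2L}{tj}.\tag{6}$$

Define $\bar l_t=\frac1b\sum_jl_j$, $R_t=\psi/\eta+\sum_{s\le t}\bar l_s$ and $R_t^*=\min R_t$. The point $P_j$ minimizes $\sum_{i\le j}(l_i+R_{t-1})$. Induction on $j$ (the be-the-leader argument) gives

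$$\sum_{j\le b}(l_j+R_{t-1})(P_j)\le bR_t^*.$$

Let $P^\circ$ minimize $R_{t-1}$ and put $x=\|\frac1b\sum_jP_j-P^\circ\|_*$. Strong convexity gives $\frac1b\sum_jR_{t-1}(P_j)\ge R_{t-1}^*+x^2/(4\eta)$. Summing (6), we obtain

$$\mathbb E\varphi(Z_b)\le\mathbb E\Big[R_t^*-R_{t-1}^*-\frac{x^2}{4\eta}\Big]+\frac{2L(1+\ln b)}{tb}+\delta.\tag{7}$$

It remains to replace $f^t$ by $F$. Let $h(Z)=t(F-f^t)\big(((t-1)X_{t-1}+Z)/t\big)$. It vanishes under full participation. Otherwise $\mathbb Eh(P^\circ)=0$, because $P^\circ$ and $X_{t-1}$ are fixed before the cohort is drawn. Moreover, $h$ is $\zeta$-Lipschitz in nuclear norm and satisfies the quadratic upper bound with constant $L/t$.

*Case $m=1$.* Put $M=\frac1b\sum_j(U_j-\mathbb E[U_j\mid\text{past}])$. Given the cohort and the earlier rounds, $M$ has mean zero and $\mathbb E\|M\|_F^2\le1/b$. Hence

$$\mathbb Eh(Z_b)\le\mathbb Eh(P^\circ+M)+\zeta\,\mathbb E(x+\delta)\le\frac L{2tb}+\zeta\,\mathbb Ex+2\delta.$$

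*Case $b=1$.* Expanding at $P^\circ$ gives

$$\mathbb Eh(Z_1)\le\mathbb E\big[\|\nabla h(P^\circ)\|\,x\big]+2L/t+2\delta.$$

Given the earlier rounds, $\nabla h(P^\circ)$ is an average of $m$ independent centered matrices of norm at most $\zeta$. The matrix Hoeffding inequality [Tropp, 2012] gives $\mathbb E\|\nabla h(P^\circ)\|^2\le C\zeta^2\Lambda/m$.

In either case, add the bound to (7) and use $ax-x^2/(4\eta)\le\eta a^2$:

$$t\,\mathbb EF(X_t)\le\mathbb E[R_t^*-R_{t-1}^*]+\frac{C\eta\zeta^2\Lambda}m+\frac{4L(1+\ln b)}{tb}+3\delta.\tag{8}$$

Finally, $R_0^*\ge-\Lambda/\eta$ and $R_T^*\le\sum_t\bar l_t(X^*)$. By convexity,

$$\mathbb E\bar l_t(X^*)\le\mathbb E\varphi(X^*)\le(t-1)\mathbb EF(X_{t-1})+F^*.$$

Sum (8) over $t$, telescope, and divide by $T$. ∎

### A.3 Communication cost

Call a quantity *negligible* if it can be made smaller than any fixed power of $\epsilon/D$. We round each transmitted number to $O(\log(D/\epsilon))$ bits. Each recursion below amplifies errors at most polynomially, in mean square for the random recursion, so rounding has negligible effect. If a number exceeds a sufficiently large polynomial bound, the call returns $U=0$. By Markov's inequality this has negligible probability.

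**Lemma 3.** *Let $A$ be as in (4), with $\xi\ge\tau$ and with $N,\|A\|,\xi,1/\tau$ polynomial in $D/\epsilon$. Algorithm 2 can be run with $\tilde O\big(D(N+N^{3/4}\sqrt{\xi/\tau})\big)$ bits. It returns a point of the ball whose expected distance from the exact soft step is negligible.*

*Proof.* We first solve $Hx=y$ for $H=sI-A\succeq\Delta I$, where $\Delta$ is known.

*Variance reduction.* Put

$$\bar E=\frac1N\sum_iE_i,\qquad\beta=\Delta+\frac{2000\xi^2}\Delta,\qquad S=\beta I+\bar E,\qquad Q=H+S.$$

Then $\frac\beta2I\preceq S\preceq\frac{3\beta}2I$, and the leader knows $Q=(s+\beta)I-A_0$. Starting from $x_0=0$, it iterates

$$x_{j+1}=Q^{-1}(y+\beta x_j+E_ix_j),$$

with a fresh uniform $i$ each time. The error $e_j=x_j-x$ satisfies

$$e_{j+1}=Q^{-1}Se_j+Q^{-1}(E_i-\bar E)x_j.$$

Let $a=\Delta/\beta\le1$ and $\|e\|_S^2=e^TSe$. We have $\|S^{1/2}Q^{-1}S^{1/2}\|^2\le(1+2a/3)^{-2}\le1-a/2$. The second term is centered, with mean square $S$-norm at most $4\xi^2\|x_j\|_S^2/\beta^2$. Therefore

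$$\mathbb E\|e_{j+1}\|_S^2\le\Big(1-\frac a2\Big)\mathbb E\|e_j\|_S^2+\frac a{250}\big(\mathbb E\|e_j\|_S^2+\|x\|_S^2\big).$$

After $\lceil10/a\rceil$ steps the mean square error is at most $\|x\|_S^2/50$. The leader then computes the residual with $N$ exchanges and repeats on it. Logarithmically many repetitions make the error negligible, using $\tilde O(N+\xi^2/\Delta^2)$ exchanges.

*Acceleration.* Suppose $\Delta<\Delta_0:=\xi/\sqrt N$. By the previous step, applying $R=\Delta_0(H+\Delta_0I)^{-1}$ takes $\tilde O(N)$ exchanges. Its norm is at most $1-\gamma$, where $\gamma=\Delta/(\Delta+\Delta_0)$.

Choose $u\in(0,1)$ with $2u/(1+u^2)=1-\gamma$, so that $u\le1-\sqrt\gamma$. The generating function of the Chebyshev polynomials $\mathcal U_j$ of the second kind gives

$$H^{-1}=\frac{R(I-R)^{-1}}{\Delta_0}=\frac{1+u^2}{\Delta_0}\,R\sum_{j\ge0}u^j\,\mathcal U_j\Big(\frac R{1-\gamma}\Big).$$

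Since $|\mathcal U_j|\le j+1$ on $[-1,1]$, it suffices to take $\tilde O(\gamma^{-1/2})$ terms. The same bound controls errors in the three-term recurrence. Thus, for either range of $\Delta$, a solve takes $\tilde O(N+N^{3/4}\sqrt{\xi/\Delta})$ exchanges.

*Finding the shift.* The gap $g=s-\lambda_{\max}(A)$ starts in $[\xi,3\xi]$. Suppose we know some $\Delta\in[g/3,g]$. For a random unit vector $\omega$ and a top eigenvector $v$ of $A$,

$$|\langle\omega,v\rangle|\,(\Delta/g)^q\le\|(\Delta H^{-1})^q\omega\|\le(\Delta/g)^q.$$

So a logarithmic $q$ yields an estimate $\hat g\in[0.9g,1.1g]$, except with negligible probability. After subtracting $\hat g/2$ from $s$, the gap lies in $[0.45g,0.55g]$, and $\Delta=0.4\hat g$ is valid for the next pass. The loop ends after logarithmically many passes with $g\le2\tau$, and $\Delta\ge0.4\tau$ throughout.

*The exponential.* For all large $q$ there is a polynomial $p$ of degree at most $q$ with

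$$\sup_{x\ge0}\big|e^{-x}-p\big((1+x/q)^{-1}\big)\big|\le Cq2^{-q}$$

[Saff et al., 1975; see Orecchia et al., 2012]. Because $p$ is bounded on $[0,1]$, its coefficients are $2^{O(q)}$. Take $q$ logarithmic and substitute $(sI-A)/(2\tau)$ for $x$. Then $O(q)$ solves evaluate the exponential on $\Omega$ with negligible error.

The result has norm at least $e^{-1}\|v^T\Omega\|$, so normalization is stable except with negligible probability. Renormalizing the rounded factors keeps the output in the ball. ∎

**Proof of Theorem 1.** Set $\eta=12\Lambda/(\epsilon T)$, so that $\tau=\epsilon/(12\Lambda)$. For a large constant $C$, let

$$N_0=\lceil C\Lambda^2\kappa_\zeta^2\rceil,\qquad K_0=\lceil C\kappa_L\ln^2(2\kappa_L)\rceil.$$

If $W\le N_0$, use full participation with $b=K_0$. Otherwise take $T=\min\{N_0,K_0\}$, $m=\lceil N_0/T\rceil$ and $b=\lceil K_0/T\rceil$, so that $m=1$ or $b=1$. In both cases each term in (5) is at most $\epsilon/12$.

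There are $Tb\le2K_0$ updates and $N\le2\min\{W,N_0\}$ recruits. Delivering the factors of every update to every recruit costs $\tilde O(K_0ND)$ bits. By Lemma 3 the total is

$$\tilde O\big(K_0D(N+N^{3/4}\kappa_\zeta^{1/2})\big).$$

Since $N^{1/4}=\tilde O(\kappa_\zeta^{1/2})$, this is $\tilde O(\Psi)$. ∎

## B Testing Correlations among Many Parties

We use the following result of Hadar et al. [2019, inequality (10), from their Theorems 4 and 5]. Let two players hold standard Gaussian vectors $x,y$ whose coordinate pairs are independent, each with correlation $\alpha$. For the transcript $\Pi$ of any interactive protocol,

$$\mathrm{KL}\big(P^\alpha_{\Pi,y}\,\|\,P^0_{\Pi,y}\big)\le\alpha^2I_\alpha(\Pi;x,y)\le\alpha^2\,\mathrm{Ent}_\alpha(\Pi).\tag{9}$$

Here $\mathrm{Ent}$ is Shannon entropy, and all logarithms are natural.

**Proof of Theorem 3.** Let $p_j(\delta)=\Pr_\delta[o_j=1]$, a smooth function of $\delta$. We first show that every protocol of cost $C'$ satisfies

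$$\sum_j\big(\partial_jp_j(0)\big)^2\le4V(C'+V).\tag{10}$$

By convexity we may fix the coins. Let $\Pi$ be the whole transcript. With expectations taken at $\delta=0$, define

$$M_j=\mathbb E\Big[\sum_{v<v'}\langle x_{v,j},x_{v',j}\rangle\,\Big|\,\Pi\Big],\qquad M_{v,j}=\mathbb E\Big[\sum_{v'\ne v}\langle x_{v,j},x_{v',j}\rangle\,\Big|\,\Pi\Big].$$

Differentiating the Gaussian density gives $\partial_jp_j(0)=\mathbb E[o_jM_j]$. Hence $(\partial_jp_j(0))^2\le\mathbb EM_j^2$.

*Splitting among the parties.* Conditioning on successive prefixes of $\Pi$ turns $M_j$ and $M_{v,j}$ into martingales starting at zero. At $\delta=0$ the inputs are independent, and they remain so given any prefix. Thus each inner product may be replaced by the inner product of the conditional means.

A bit sent by party $v$ changes only that party's conditional mean. At such a step, $M_j$ and $M_{v,j}$ have the same increment. The master's bits change nothing. Orthogonality of martingale increments gives

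$$\mathbb EM_j^2\le\sum_v\mathbb EM_{v,j}^2.\tag{11}$$

*Charging each channel.* Fix $v$ and put $y_j=(V-1)^{-1/2}\sum_{v'\ne v}x_{v',j}$. The other parties' inputs are determined by $y$ and by Gaussian residuals independent of $(x_v,y)$. View party $v$ as one player and everyone else as a second player, who treats these residuals as private coins.

The two players exchange only the transcript $\Pi_v$ of channel $v$. If this channel carries $C_v$ bits, record each bit with its direction and append a stop symbol. This is a prefix code over five symbols, so $\mathrm{Ent}(\Pi_v)\le(\mathbb EC_v+1)\ln5$.

For signs $\chi\in\{\pm1\}^J$, give $x_{v,j}$ and $y_j$ correlation $\chi_j\alpha$. Inequality (9) applies after local sign changes and conditioning on the residuals. Since $\Pi$ is a function of $\Pi_v$, $y$ and the residuals,

$$\mathrm{KL}\big(P_\Pi^{\alpha\chi}\,\|\,P_\Pi^0\big)\le\alpha^2\,\mathrm{Ent}_{\alpha\chi}(\Pi_v).$$

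The transcript takes finitely many values, and its score at $\alpha=0$ is $(V-1)^{-1/2}\sum_j\chi_jM_{v,j}$. Divide by $\alpha^2$, let $\alpha\to0$, and average over $\chi$:

$$\frac1{2(V-1)}\sum_j\mathbb EM_{v,j}^2\le(\mathbb EC_v+1)\ln5.$$

All expectations are now under the same product law, so $\sum_v\mathbb EC_v\le C'$. Summing over $v$ and using (11) proves (10).

*Moving away from zero.* Fix $\delta\in[0,\delta_0]^J$. Given inputs $x'$ with parameter $\delta'$, the parties can use shared Gaussian vectors $s'_j$ to form $\sqrt{1-\delta_j}\,x'_{v,j}+\sqrt{\delta_j}\,s'_j$. These new inputs have parameters $\delta_j+(1-\delta_j)\delta'_j$. Apply (10) to the protocol run on them. Since $\delta_j\le1/2$,

$$\sum_j\big(\partial_jp_j(\delta)\big)^2\le16V(C'+V).$$

For $\delta$ uniform in the cube, integrating along coordinate $j$ gives $\mathbb E\,\partial_jp_j\ge1/(3\delta_0)$. Hence $J/(9\delta_0^2)\le16V(C'+V)$. The theorem follows from $V-1\ge V/2$. ∎

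## C Proof of the Lower Bound

Assume $D\ge\kappa_L\kappa_\zeta^{3/2}$, and put

$$r=\max\{1,\lfloor L/(2^{15}\epsilon)\rfloor\},\qquad d=D-r-1,\qquad\ell=\lceil\log_2d\rceil.$$

Then $c\kappa_L\le r\le\kappa_L$ and $d\ge D/2$.

### C.1 The cost of describing a solution

**Lemma 4.** $\mathcal C\ge cDr$.

*Proof.* By the Gilbert-Varshamov bound, there are at least $e^{Dr/8}$ sign matrices of size $D\times r$ at pairwise Hamming distance at least $Dr/4$. Divide them by $r\sqrt D$ and pad with zeros. The resulting matrices $X^\circ$ lie in the ball, and their pairwise squared Frobenius distances are at least $1/r$.

Give every worker $\frac L4\|X-X^\circ\|_F^2$ if $r\ge2$, and $-G\langle X^\circ,X\rangle$ if $r=1$. An $\epsilon$-solution has squared distance from $X^\circ$ at most $4\epsilon/L$ or $2\epsilon/G$, respectively. Both are below $1/(4r)$, so the solution identifies $X^\circ$. Some fixing of the coins succeeds on two thirds of these inputs, and thus $2^{\mathcal C}\ge\frac23e^{Dr/8}$. ∎

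### C.2 From the nuclear-norm ball to linear systems

In a *$(V,\mu)$-system*, party $v$ holds a symmetric $H_v\in\mathbb R^{d\times d}$ with $\|H_v\|\le\sqrt V$. The average $H=\frac1V\sum_vH_v$ satisfies $\mu I\preceq H\preceq I$. For $B\in\mathbb R^{d\times r}$ define

$$S(B)=B^TH^{-1}B,\qquad|B|_H=\|S(B)\|_F^{1/2}.$$

The latter is a norm, namely the Schatten 4-norm of $H^{-1/2}B$.

For a subspace $\mathcal V$ with orthonormal basis $Q$, let $Y_{\mathcal V}=Q(Q^THQ)^{-1}Q^TB$. Pythagoras' theorem in the $H$-inner product gives

$$S(B-HY_{\mathcal V})\preceq S(B-HY)\quad\text{for every }Y\text{ with columns in }\mathcal V.\tag{12}$$

An *improver* is a protocol for the following task. All parties know $B$ and a number $\beta\ge|B|_H$. With probability at least $2/3$, the master outputs a subspace $\mathcal V$ of dimension at most $r$ such that $|B-HY_{\mathcal V}|_H\le\beta/2$.

**Lemma 5.** *Let $2\le V\le W$, $g=\zeta/(24\sqrt V)$ and $\mu=2^{12}\epsilon/g$. If $\mu\le1$, then $(V,\mu)$-systems have an improver of cost $O(\mathcal C\log W)$.*

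*Proof.* Rescale $B$ so that $\beta^2=\sigma:=\mu\sqrt r/8$. Write $S=S(B)$ and $Y^*=H^{-1}B$. Then

$$\|S\|_F\le\sigma,\qquad\|B\|^2\le\sigma,\qquad Y^{*T}Y^*\preceq S/\mu.$$

*The instance.* Split the workers into $V$ groups as evenly as possible. Party $v$ simulates group $v$, and naming the addressed worker costs a factor $O(\log W)$. Let $c_v=W/(V\cdot|\text{group }v|)\le2$.

Use blocks of sizes $r,d,1$. Put $a=1+r\mu$, and put $\lambda=r\mu$ if $r\ge2$ and $\lambda=0$ if $r=1$. A worker in group $v$ receives

$$f_w(X)=g\Big[a(1-\operatorname{tr}X)+\langle K_w,X\rangle+\frac\lambda2\|X_{11}\|_F^2\Big],\qquad K_w=\begin{pmatrix}0&-B^T&0\\-B&c_vH_v&0\\0&0&0\end{pmatrix}.$$

This function is convex with smoothness $g\lambda\le L/8$. Its gradient differs from $\nabla F$ by at most $3g\sqrt V\le\zeta$. On the ball, its gradient has norm at most $g(4\sqrt V+3r\mu)\le G$. Both assumptions therefore hold.

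Let $\bar K$ be the average of the $K_w$, and put

$$K=\bar K+\operatorname{diag}(S,0,0)=[-Y^*,I,0]^TH[-Y^*,I,0].$$

Then $0\preceq K\preceq aI$ and $\bar K\preceq aI$.

*The subspace.* Let $X=\sum_i\sigma_iu_iv_i^T$ be the singular value decomposition of an $\epsilon$-solution. Define $P=\frac12\sum_i\sigma_i(u_iu_i^T+v_iv_i^T)$. Then $P\succeq0$, $P\succeq(X+X^T)/2$ and $\operatorname{tr}P\le1$. Hence, for every symmetric $K'\preceq aI$,

$$a(1-\operatorname{tr}X)+\langle K',X\rangle\ge\langle K',P\rangle.\tag{13}$$

The master outputs the column space $\mathcal V$ of $P_{21}$. Let $S'=S(B-HY_{\mathcal V})$. We must show that $\|S'\|_F\le\sigma/4$. By (12), $0\preceq S'\preceq S$.

Factor $P=RR^T$, with block rows $R_1,R_2,R_3$. The matrix $Y=P_{21}P_{11}^+=R_2R_1^+$ has columns in $\mathcal V$, and $(Y-Y^*)R_1=(R_2-Y^*R_1)R_1^+R_1$. Since $R_1^+R_1$ is an orthogonal projection, (12) gives

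$$\langle S',P_{11}\rangle\le\|H^{1/2}(R_2-Y^*R_1)\|_F^2=\langle K,P\rangle.\tag{14}$$

Put $\nu=\epsilon/g=\mu/2^{12}$.

*Case $r\ge2$.* Up to an additive constant,

$$F(X)/g=\big[a(1-\operatorname{tr}X)+\langle K,X\rangle\big]+\frac1{2\lambda}\|\lambda X_{11}-S\|_F^2.$$

Both terms are nonnegative on the ball, by (13). They also vanish together at a feasible point. Indeed, the positive semidefinite matrix $[I;Y^*;0](S/\lambda)[I;Y^*;0]^T$ has trace at most $(\sqrt r\sigma+\sigma^2/\mu)/\lambda<1$, and we can put the missing trace in its last diagonal entry.

Consequently $\langle K,P\rangle\le\nu$ and $\|\lambda X_{11}-S\|_F\le\sqrt{2\lambda\nu}$. Using (14),

$$\|S'\|_F^2\le\langle S',S\rangle\le\lambda\langle S',P_{11}\rangle+\sqrt{2\lambda\nu}\,\|S'\|_F\le\lambda\nu+\sqrt{2\lambda\nu}\,\|S'\|_F.$$

Thus $\|S'\|_F\le2\sqrt{\lambda\nu}=\sigma/4$.

*Case $r=1$.* Here $S$ and $S'$ are scalars. The orthogonal projection onto the vector $(1;Y^*;0)$ is feasible, so

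$$F^*/g\le-\frac S{1+\|Y^*\|^2}\le-S+\frac{S^2}\mu.$$

By (13) and (14),

$$F(X)/g\ge\langle\bar K,P\rangle\ge(S'-S)P_{11}\ge S'-S.$$

Hence $S'\le\sigma^2/\mu+\nu\le\sigma/4$. ∎

### C.3 From linear systems to correlation tests

Let a GUE matrix of size $n$ be normalized so that its limiting spectrum is $[-2,2]$. Write $\lambda_j$ for its $(j+1)$-th largest eigenvalue, and $\gamma_j$ for the point with semicircle mass $j/n$ to its right.

For $0<t\le1$, the norm of the matrix exceeds $2+t$ with probability at most $Ce^{-cnt^{3/2}}$ [Ledoux and Rider, 2010]. For $30\ln n\le j\le n/2$, Dallaporta [2012, Theorem 9 and inequality (12)] gives

$$\mathbb E|\lambda_j-\gamma_j|^2\le\frac{C\ln j}{n^{4/3}j^{2/3}},\qquad2.8\,(j/n)^{2/3}\le2-\gamma_j\le3.6\,(j/n)^{2/3}.\tag{15}$$

**Lemma 6.** *Let $d$ be sufficiently large, $2\le V\le d^2$, $\mu\le\ell^{-16}$ and $r\mu^{-3/2}\le d$. Every improver for $(V,\mu)$-systems has cost $C_1\ge cVdr/(\ell^7\sqrt\mu)$.*

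*Proof.* All precisions below are inverse polynomial in $d$, so each transmitted number takes $O(\ell)$ bits. In particular, the master can multiply a $d\times r$ matrix by $H$ using $O(Vdr\ell)$ bits. If a promise fails, we truncate messages and subroutine calls, so the cost bounds always hold.

*Accurate solves.* Suppose the master holds $B$ and $Y$ with $|B-HY|_H\le\beta$. It computes and broadcasts the residual, with error at most $\beta/10$ in this norm. The parties run the improver $\ell$ times on the broadcast residual, with bound $1.1\beta$.

By (12), the span of the outputs reduces that residual to norm at most $0.55\beta$, except with probability $3^{-\ell}$. The master multiplies an orthonormal basis of this span by $H$ and computes the correction, with further residual error at most $\beta/10$. This replaces $\beta$ by $3\beta/4$.

Since $\mu\ge d^{-2/3}$, for polynomially bounded $B$ it takes $O(\ell)$ repetitions to find $H^{-1}B$ to any fixed inverse polynomial accuracy. The cost is $O(\ell^3(C_1+Vdr))$.

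*The hard system.* Set

$$k=r\ell^2,\quad n=\lfloor r\mu^{-3/2}/\ell\rfloor,\quad\mu_0=(k/n)^{2/3},\quad\rho=\ell\mu_0/k,\quad J=\lfloor d/(2n)\rfloor.$$

Then $\ell^2\mu\le\mu_0\le2\ell^2\mu$ and $d^{-2}\le\rho\le\mu_0/\ell$.

Take the inputs of Theorem 3 in dimension $n^2$, and arrange each $x_{v,j}$ linearly as a GUE matrix $A_{v,j}$. The normalized sum $A_j=V^{-1/2}\sum_vA_{v,j}$ is distributed as $\sqrt{1+\rho_j}$ times a GUE matrix, where $\rho_j=(V-1)\delta_j\in[0,\rho]$.

Regard these as real symmetric matrices of size $2n$, which doubles each multiplicity. Party $v$ forms the block diagonal matrix $H_v$ with blocks

$$\tfrac18\big((2+2\mu_0)I-\sqrt V\,A_{v,j}\big),\qquad j=1,\dots,J,$$

and with $I/2$ on the leftover coordinates.

Because $n\mu_0^{3/2}=k\ge\ell^2$, the tail bound and a union bound show that, with probability $1-o(1)$, all $\|A_{v,j}\|\le3$ and all $\|A_j\|\le2+\mu_0$. On this event we have a $(V,\mu)$-system with $H\succeq(\mu_0/8)I$. Here and below, $o(1)$ refers to $d\to\infty$ and is uniform in $\delta$.

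*One eigenvalue decides a test.* Fix a block $j$. By (15), the GUE eigenvalues with indices $k$ and $8k$ have mean square deviation at most $C\rho^2/\ell$ from $\gamma_k$ and $\gamma_{8k}$. With probability $1-o(1)$, both deviations are at most $\rho/10$. Since $\gamma_k=2-o(1)$, we then have

$$\lambda_k(A_j)\le\gamma_k+\rho/10\ \text{ if }\rho_j=0,\qquad\lambda_k(A_j)\ge\gamma_k+\rho/2\ \text{ if }\rho_j=\rho.\tag{16}$$

Let $h_1\le h_2\le\cdots$ be the eigenvalues of block $j$ of the real matrix $8H$. On the same events,

$$h_1\ge\mu_0,\qquad h_{2k+2}=2+2\mu_0-\lambda_k(A_j)\le6\mu_0,\qquad h_{16k+1}\ge12\mu_0.$$

*Computing the eigenvalue.* The master draws a standard Gaussian $\Omega\in\mathbb R^{d\times32k}$ and computes $Y=(\frac{\mu_0}8H^{-1})^q\Omega$, with $q=10\ell$, to error $6^{-q}d^{-5}$. The operator is a contraction, so this takes $O(\ell^3)$ accurate solves, all of which succeed with probability $1-o(1)$.

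Let $Y_j$ and $\Omega_j$ denote the rows belonging to block $j$. With probability $1-o(1)$ we have $\|\Omega\|\le d$, and the first $16k$ eigencoordinates of $\Omega_j$ form a $16k\times32k$ Gaussian matrix with smallest singular value at least $1$.

Take a unit vector $u$ in the span of the first $2k+2$ eigenvectors. There is a vector $z$, linear in $u$ and of norm at most $6^q$, such that the exact $Y_jz$ agrees with $u$ on the first $16k$ eigencoordinates. Its remaining coordinates have norm at most $12^{-q}6^qd$. So the span of the computed $Y_j$ contains $u$ up to error $2d^{-5}$.

By the Courant-Fischer theorem, the $(2k+2)$-th smallest eigenvalue of $8H$ compressed to this span is within $O(d^{-5})$ of $h_{2k+2}$. The master obtains the compressions for all blocks at once by multiplying $H$ with their stacked orthonormal bases. It outputs $o_j=1$ when its estimate of $\lambda_k(A_j)$ exceeds $\gamma_k+\rho/4$.

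*Counting bits.* By (16), this protocol satisfies the hypothesis of Theorem 3. Its cost is $O(\ell^6(C_1+Vdr))$. Therefore

$$\ell^6(C_1+Vdr)\ge\frac{cJV}{\rho^2}\ge\frac{cVdk^2}{n\ell^2\mu_0^2}=\frac{cVdr}{\sqrt{\mu_0}}\ge\frac{cVdr}{\ell\sqrt\mu}.$$

Since $\mu\le\ell^{-16}$, the term $Vdr$ on the left can be absorbed. ∎

### C.4 Proof of Theorem 2

Let $W_*=\min\{W,\kappa_\zeta^2\}$, so that $\Psi=D\kappa_LW_*^{3/4}\kappa_\zeta^{1/2}$. Fix a large constant $C_0$. If $\kappa_\zeta\le C_0\ell^{20}$, then $\Psi=\tilde O(Dr)$ and Lemma 4 suffices.

Otherwise $d$ is large. Choose

$$V=\max\{2,\lfloor W_*/\ell^{40}\rfloor\},\qquad\mu=24\cdot2^{12}\,\epsilon\sqrt V/\zeta.$$

Then $V\le W$, and $V\le\kappa_\zeta^2\le d^2$. Also $\mu=O(\ell^{-20})$, so $\mu\le\ell^{-16}$. Finally, $\mu\ge2^{12}/\kappa_\zeta$ gives $r\mu^{-3/2}\le D/2\le d$.

Lemmas 5 and 6 therefore apply, and

$$\mathcal C\ \ge\ \frac{cVdr}{\ell^7\sqrt\mu\,\log W}\ \ge\ \frac{c\,D\kappa_LV^{3/4}\kappa_\zeta^{1/2}}{\ell^7\log W}\ =\ \tilde\Omega(\Psi).\qquad∎$$
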